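# Square-Root Regret for Model-Free Learning in Adversarial MDPs without Reward Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic MDPs with a fixed unknown transition, adversarial rewards and bandit feedback. Liu, Wei and Zimmert (2025b) proved the first model-free guarantees for general transition structures in this setting. For on-policy bilinear classes, their expected regret scales as $T^{5/6}$, or as $T^{3/4}$ under Bellman completeness. They need rewards that are linear in known features, and hypotheses that are correct for all rewards at once. They leave open whether these two requirements can be relaxed.

We remove both requirements and obtain the optimal rate in $T$. Suppose that the $Q$-functions of the policies in $\Pi$ lie in the convex hull of a finite class $\mathcal F$ with on-policy Bellman rank $d$. Then our algorithm has regret $\widetilde O\big(d^2H^3\sqrt T\log(|\mathcal F||\Pi|/\delta)\big)$ with probability $1-\delta$. It needs no reward features, no reward class and no Bellman completeness. The adversary may be adaptive, and only the total reward of each episode is observed.

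Without completeness, Bellman errors are tested by replaying a policy many times, which an adversary can exploit. We offset each replay by a change in the rest of the sampling distribution. This stays possible until the learner's weights move, and we show that such movement earns enough negative regret to pay for the interrupted test.

## 1 Introduction

In stochastic MDPs, a realizable value function class of low Bellman rank suffices for sample-efficient learning (Jiang et al., 2017; Du et al., 2021; Jin et al., 2021). Much less is known for *hybrid* MDPs, where the transition is fixed and an adversary chooses the rewards.

Under bandit feedback, $\sqrt T$ regret is known for tabular MDPs (Jin et al., 2020; Li and Tsuchiya, 2026; Zhang, 2026) and for linear MDPs with known features (Liu et al., 2024a; Liu, Wei and Zhou, 2026). Liu et al. (2025a) obtained it for general on-policy classes, at a price logarithmic in the number of transition kernels. For low-rank MDPs with unknown features, Liu et al. (2024b) gave a model-free $T^{2/3}$ bound.

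The closest work is Liu et al. (2025b), which introduced the complexity measure Dig-DEC and used it to analyze model-free learning in hybrid bilinear classes. To our knowledge, its rates of $T^{5/6}$ without completeness and $T^{3/4}$ with completeness are still the best published for on-policy classes. Even with full-information feedback, the model-free rate of Liu et al. (2025a) is $T^{3/4}$.

This paper improves both the rate and the assumptions.

- We prove $\widetilde O(\sqrt T)$ regret from $Q^\pi$-realizability and low on-policy Bellman rank alone (Theorem 10). Beyond the value function class, the learner is told nothing about the rewards. For on-policy classes, this answers the question of Liu et al. (2025b) about relaxing their Assumptions 3 and 4.
- Our general result (Theorem 9) also contains their on-policy hybrid bilinear classes, where it replaces both $T^{5/6}$ and $T^{3/4}$ by $\sqrt T$ (Corollary 11). All our bounds hold with high probability against the best policy in hindsight.
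- We give an algorithm for adversarial bandits whose features can be learned only by repeating actions (Theorem 7). It combines a geometric lemma that makes repetition almost free with a negative regret term that grows as the weights move.

Appendix A tabulates the comparison. As in Liu et al. (2025b), "model-free" refers to a bound that does not depend on the size of a model class, and no computational efficiency is claimed. We do not treat their off-policy or coverable classes, and we do not claim that the powers of $d$ and $H$ are optimal.

## 2 Preliminary

**Hybrid MDPs.** The state space $\mathcal S$ has $H$ layers and a fixed initial state $s_1$. Both $\mathcal S$ and the action set $\mathcal A$ are finite, and their sizes play no role. The transition $P^\star$ is fixed and unknown, and $\Pi$ is a finite class of Markov policies. We write $\mathbb E^\pi$ for the expectation over the trajectory $o=(s_1,a_1,\dots,s_H,a_H)$ of $\pi$ under $P^\star$.

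In round $t=1,\dots,T$, the adversary chooses a reward function $R_t$ with means in $[0,1]$, knowing all earlier rounds. The learner then draws $\pi_t\in\Pi$ and observes the trajectory $o_t$ and its total reward $y_t\in[0,1]$. Let $V_t(\pi)$ and $Q_t^\pi$ be the value and the $Q$-function of $\pi$ under $(P^\star,R_t)$. The regret is
$$\mathrm{Reg}=\max_{\pi\in\Pi}\sum_{t=1}^T\big(V_t(\pi)-V_t(\pi_t)\big).$$

**Notation.** Fix $T\ge2$ and $\delta\in(0,1/2]$. Put $J=\lceil\log_2T\rceil$ and $\Lambda=\log(|\Pi|/\delta)$. The expectation $\mathbb E_t$ conditions on the earlier rounds and on $R_t$. For a vector $\rho$ on $\Pi$, let $\rho(G)=\sum_{\pi\in G}\rho(\pi)$. The symbol $\widetilde O$ hides powers of logarithms of $T,d,H$ and of the range bound $B$ below.

For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$, with $f(s_{H+1},\pi)=0$. Define
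$$b_h(\pi,f;o)=f(s_h,a_h)-f(s_{h+1},\pi).$$

### 2.1 Complexity Measures

**Definition 1 (On-policy Bellman rank; cf. Du et al., 2021; Jin et al., 2021).** The pair $(\mathcal F,\Pi)$ has on-policy Bellman rank at most $d$ if the following holds for some function $R_0$ and every $h$. The matrix with rows $\pi'\in\Pi$, columns $(\pi,f)\in\Pi\times\mathcal F$ and entries $\mathbb E^{\pi'}[b_h(\pi,f;o)-R_0(s_h,a_h)]$ has rank at most $d$.

This is a condition on the single stationary MDP $(P^\star,R_0)$. The learner knows neither $R_0$ nor the factorization.

**Definition 2 (Eluder dimension; Russo and Van Roy, 2013).** Let $\mathcal C\subseteq\mathbb R^\Pi$. A policy $\pi$ is *$\alpha$-dependent* on a list $S$ if every $\xi\in\mathcal C$ with $\sum_{\pi'\in S}\xi(\pi')^2\le\alpha^2$ satisfies $|\xi(\pi)|\le\alpha$. Otherwise it is *$\alpha$-independent* of $S$. We write $\dim(\mathcal C,\alpha_0)$ for the greatest length of a sequence in which, for some common $\alpha\ge\alpha_0$, each policy is $\alpha$-independent of its predecessors.

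### 2.2 Results and Open Questions in Liu et al. (2025b)

In that paper, the learner has a reward class $\mathcal R$ containing every $R_t$, and a finite set $\Phi$ of *infosets*. Each $\phi\in\Phi$ has a policy $\pi_\phi$. For each $R\in\mathcal R$, it also has a predicted value $V_{\phi,R}$ and discrepancy functions $\ell_h(\phi,R;o)$ of the state-action trajectory. Write $V_R(\pi)$ for the true value under $(P^\star,R)$.

At the true transition, their assumptions for an on-policy hybrid bilinear class give vectors $X_h(\phi),W_h(\phi,R)\in\mathbb R^d$ with the following properties.

- **(L1)** For each $\pi$, some $\phi$ with $\pi_\phi=\pi$ has $W_h(\phi,R)=0$ for all $h$ and all $R\in\mathcal R$.
- **(L2)** $|V_{\phi,R}-V_R(\pi_\phi)|\le\sum_h|\langle X_h(\phi),W_h(\phi,R)\rangle|$.
- **(L3)** $|\langle X_h(\phi'),W_h(\phi,R)\rangle|=|\mathbb E^{\pi_{\phi'}}\ell_h(\phi,R;o)|$.
- **(L4)** In each layer, every $R\in\mathcal R$ is linear in a known $d$-dimensional feature map.

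They prove expected regret of order $d(H^5\log|\Phi|)^{1/4}T^{5/6}$, and $d(H^5\log^2|\Phi|)^{1/4}T^{3/4}$ under Bellman completeness. Condition (L1) reflects their Assumption 3, under which one infoset determines the values for all rewards. Condition (L4) is their Assumption 4. They list relaxing these two assumptions as an open direction.

## 3 Settings and Assumptions

We use one formulation that contains both Definition 1 and (L1)–(L4). An index $z$ stands for a candidate reward that can be computed from the trajectory. A hypothesis $g$ predicts the value of one policy for one candidate reward.

**Assumption A (Tests).** The learner has index sets $\mathcal Z$ and $\mathcal G$, and functions $u(z;o)$ and $\ell_h(g;o)$. Each $g\in\mathcal G$ specifies $\pi_g\in\Pi$, $z_g\in\mathcal Z$ and $v_g\in\mathbb R$. With
$$U(\pi,z)=\mathbb E^\pi u(z;o),\qquad \mathcal E_h(\pi,g)=\mathbb E^\pi\ell_h(g;o),$$
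every $g$ satisfies
$$|v_g-U(\pi_g,z_g)|\le\sum_{h=1}^H|\mathcal E_h(\pi_g,g)|.\tag{1}$$
All the functions $u(z;\cdot)/H$ and $\ell_h(g;\cdot)$ lie in the convex hull of $N$ functions with values in $[-B,B]$, where $B\ge1$.

Call $z$ *realizable* if, for every $\pi\in\Pi$, some $g$ with $(\pi_g,z_g)=(\pi,z)$ has $\mathcal E_h(\cdot,g)\equiv0$ for all $h$.

**Assumption B (Realizability, one reward at a time).** Each $V_t$ is a finite combination $\sum_z\lambda_zU(\cdot,z)$ over realizable indices, with $\sum_z|\lambda_z|\le1$.

The learner does not know which indices are realizable. The correct hypotheses for different indices need not be related.

**Assumption C (Dimension).** There is a convex set $\mathcal C=-\mathcal C\subseteq\mathbb R^\Pi$ with $\dim(\mathcal C,\frac1{6HT})\le D$ that has two properties. It contains every $U(\cdot,z)/H$. For all $h$ and $g$, it contains some $\xi$ with $|\xi|=|\mathcal E_h(\cdot,g)|$. The learner knows the integer $D\ge1$ but not $\mathcal C$.

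## 4 General Framework

We treat policies as the arms of a linear bandit with estimated features, as Kong et al. (2023) and Liu et al. (2024a) did for linear MDPs. There, every trajectory improves a regression estimate. Here, progress is guaranteed only when one policy has been played many times. The next definition records this weaker guarantee.

**Definition 3 (Feature oracle).** Before each round $t$, a feature oracle uses the past observations to output a partition of $\Pi$ into *levels* $\Pi_{t,0},\dots,\Pi_{t,J}$, some possibly empty. It also outputs a map $x_t:\Pi\to\mathbb R^r$ whose first coordinate is $1$. The oracle is *$(r,\beta,K)$-valid* on a run if:

- **(V1)** For all $t$ and $j$, some $\theta\in\mathbb R^r$ satisfies $|V_t(\pi)-\langle x_t(\pi),\theta\rangle|\le2^{-j}$ for all $\pi\in\Pi_{t,j}$.
- **(V2)** For $j<J$, each policy in $\Pi_{t,j}$ has been played fewer than $\beta4^j$ times before round $t$.
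- **(V3)** The output changes at most $K$ times.

Section 4.1 turns any such oracle into a learner with $\sqrt T$ regret. Section 4.2 constructs an oracle.

### 4.1 Probing and the Regret of Algorithm 1

To force an improvement at level $j$, we need about $\beta4^j$ plays of one policy. Liu et al. (2025b) obtain repetitions by playing in batches. Long batches are costly against an adversary, as the lower bound for bandits with switching costs illustrates (Dekel et al., 2014).

We instead add probability to one *probe* policy and subtract a signed measure with the same feature vector. The next lemma says that a suitable probe can be offset in this way until the weights move. Movement is measured by the triangular discrimination
$$\Delta_G(\rho,\mu)=\sum_{\pi\in G}\frac{(\rho(\pi)-\mu(\pi))^2}{\rho(\pi)+\mu(\pi)}.$$

**Lemma 4 (A stable probe).** Let $G\subseteq\Pi$ be nonempty, let $x:G\to\mathbb R^r$, and let $\mu$ be a positive vector on $G$ with mass $q=\mu(G)$. There is $\bar\pi\in G$ with the following property. If a positive vector $\rho$ satisfies $\Delta_G(\rho,\mu)\le q/(8r)$, then $\rho(G)\le4q$, and some $\sigma\in\mathbb R^G$ satisfies
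$$|\sigma|\le\frac\rho4\quad\text{entrywise},\qquad\sum_{\pi\in G}\sigma(\pi)x(\pi)=\frac q{96r}\,x(\bar\pi).\tag{2}$$

The lemma is in the spirit of radial isotropy and outlier removal (Forster, 2002; Dunagan and Vempala, 2004). We prove it by an elementary rank argument.

---

**Algorithm 1: Exponential weights with offset probes**

*Input:* a feature oracle and $\eta\in(0,1/36]$. Let $\rho_1$ be uniform on $\Pi$. For $t=1,\dots,T$:

1. **Features.** Obtain $(\Pi_{t,j})_j$ and $x_t$.

2. **Phases.** Each nonempty level $j$ runs its own sequence of phases. A phase stores a snapshot $\mu^{(j)}$, its mass $q_j$ and a probe $\bar\pi_j$. Start a new phase at level $j$ if $t=1$, if any part of the oracle's output has changed, or if $\Delta_{\Pi_{t,j}}(\rho_t,\mu^{(j)})>q_j/(8r)$. A new phase takes the restriction of $\rho_t$ to $\Pi_{t,j}$ as its snapshot, and takes its probe from Lemma 4.

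3. **Tilt.** Let $\mu_t$ be the vector on $\Pi$ formed by the current snapshots. Set
$$A_t(\pi)=1-\frac{4\mu_t(\pi)^2}{(\rho_t(\pi)+\mu_t(\pi))^2},\qquad\tilde\rho_t(\pi)=\rho_t(\pi)\Big(1+\frac{A_t(\pi)-\langle\rho_t,A_t\rangle}{16}\Big).$$

4. **Play.** For each nonempty level, let $\kappa_j=q_j/(96r)$ and take $\sigma_{t,j}$ from (2) with $\rho=\rho_t$. With $\mathbf 1_\pi$ the point mass at $\pi$, draw $\pi_t$ from
$$p_t=\tilde\rho_t+\sum_j\big(\kappa_j\mathbf 1_{\bar\pi_j}-\sigma_{t,j}\big).$$

5. **Update.** Set $\rho_{t+1}(\pi)\propto\rho_t(\pi)\exp(\eta Y_t(\pi))$, with $Y_t$ defined in (4).

---

Since $A_t\in[-3,1]$, the vector $\tilde\rho_t$ is a distribution between $\frac34\rho_t$ and $\frac54\rho_t$. The first coordinate of (2) shows that $\sigma_{t,j}$ has total mass $\kappa_j$. The $\sigma_{t,j}$ have disjoint supports. Hence $p_t$ is a distribution, and
$$p_t\ge\rho_t/2,\qquad p_t(\bar\pi_j)\ge\kappa_j.\tag{3}$$

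Rewards are estimated by least squares with a leverage bonus, as in Bartlett et al. (2008). We do this separately on each level, so that coarse features do not bias the estimates for accurate ones. Let $\Sigma_{t,j}=\sum_{\pi\in\Pi_{t,j}}\rho_t(\pi)x_t(\pi)x_t(\pi)^\top$, with pseudoinverse $\Sigma_{t,j}^\dagger$. For $\pi\in\Pi_{t,j}$, define
$$k_t(\pi,\pi')=x_t(\pi)^\top\Sigma_{t,j}^\dagger x_t(\pi')\,\mathbb I\{\pi'\in\Pi_{t,j}\},\qquad L_t(\pi)=k_t(\pi,\pi),$$
$$\widehat V_t(\pi)=k_t(\pi,\pi_t)\frac{\rho_t(\pi_t)}{p_t(\pi_t)}y_t,\qquad w_t(\pi)=2^{1-j}\sqrt{\rho_t(\Pi_{t,j})L_t(\pi)}.$$
Let $\widetilde V_t(\pi)$ be $\widehat V_t(\pi)$ clipped to $[-\frac1{2\eta},\frac1{2\eta}]$, and set
$$Y_t(\pi)=\begin{cases}\widetilde V_t(\pi)+w_t(\pi)+3\eta L_t(\pi)&\text{if }\eta L_t(\pi)\le1,\\ 1&\text{otherwise.}\end{cases}\tag{4}$$

The analysis compares the cumulative feature error with the cumulative movement:
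$$\mathbf{Err}=\sum_{t=1}^T\omega_t,\quad\text{where }\ \omega_t=\sum_{j=0}^J2^{-j}\rho_t(\Pi_{t,j}),$$
$$\mathbf{Mov}=\sum_{t=1}^T\big(\Delta_\Pi(\rho_{t+1},\mu_t)-\Delta_\Pi(\rho_t,\mu_t)\big).$$

The vector $A_t$ is the gradient of $\Delta_\Pi(\cdot,\mu_t)$ at $\rho_t$. The tilt therefore favors policies whose weight has grown during the current phase, and it gains whenever the weights move away from the snapshot. This idea comes from functionally generated portfolios (Fernholz, 1999). Negative regret terms of a different form appear in Agarwal et al. (2017).

**Lemma 5 (Movement gives negative regret).** Outside an event of probability $3\delta$, (V1) implies
$$\mathrm{Reg}\le\frac{7\Lambda}\eta+151\,\eta r(J+1)T+6\sqrt r\,\mathbf{Err}-\frac{\mathbf{Mov}}{16\eta}.$$

By (V2), no phase at a level below $J$ can last long. By (V3), all but a few phases end through movement. These two facts give the next lemma.

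**Lemma 6 (Error forces movement).** Let $\beta\ge\log(T|\Pi|/\delta)$. Outside an event of probability $\delta$, (V2) and (V3) imply that for all $\gamma>0$,
$$6\sqrt r\,\mathbf{Err}\le6\sqrt r+\gamma JT+\frac{2^{17}r^2\beta}\gamma\big(8r\,\mathbf{Mov}+(K+1)J\big).$$

Lemmas 4–6 are proved in Appendix C. Substitute Lemma 6 into Lemma 5 with $\gamma=2^{24}r^3\beta\eta$. The two terms containing $\mathbf{Mov}$ cancel, which proves the following.

**Theorem 7.** Let $\beta\ge\log(T|\Pi|/\delta)$. Outside an event of probability $4\delta$, if the oracle is $(r,\beta,K)$-valid, then Algorithm 1 satisfies
$$\mathrm{Reg}\le\frac{7\Lambda+(K+1)J/r}\eta+2^{25}r^3\beta J\eta T+6\sqrt r.$$

### 4.2 A Feature Oracle without Reward Features

We describe each policy by its coefficients on a short list of *reference policies*. The parameter $\theta$ in (V1) is then the vector of values of the reference policies, so no representation of the reward is needed.

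Hypotheses are eliminated by their average errors, as in OLIVE (Jiang et al., 2017) and its reward-free version (Chen et al., 2022). Geometric accuracy levels appear in Auer (2002) and Dong et al. (2020).

Let $\iota=\log(2TN|\Pi|/\delta)$. For $j=1,\dots,J$, set
$$\alpha_j=\frac{2^{-j}}{3H},\qquad\epsilon_j=\frac{\alpha_j}{2\sqrt D},\qquad n_j=\Big\lceil\frac{2B^2\iota}{\epsilon_j^2}\Big\rceil.$$
Let $\widehat U_j(\pi,z)$ and $\widehat{\mathcal E}_{j,h}(\pi,g)$ be the averages of $u(z;\cdot)$ and $\ell_h(g;\cdot)$ over the first $n_j$ trajectories of $\pi$.

---

**Algorithm 2: Feature oracle**

Maintain lists $S_1,\dots,S_J$ of policies, initially empty. The lists determine the output as follows.

- A hypothesis $g$ *survives* level $j$ if $|\widehat{\mathcal E}_{j,h}(\pi',g)|\le\epsilon_j$ for all $\pi'\in S_j$ and all $h$.
- A vector $c\in\mathbb R^{S_j}$ with $\|c\|_2\le1$ *certifies* $\pi$ at level $j$ if every $g$ that survives level $j$ and has $\pi_g=\pi$ satisfies
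$$\Big|v_g-\sum_{\pi'\in S_j}c_{\pi'}\widehat U_j(\pi',z_g)\Big|\le\frac52H\alpha_j.\tag{5}$$
- The level of $\pi$ is the largest $j$ at which it can be certified, or $0$ if there is none. Its feature is $(1,c)$, padded with zeros to length $D+1$. Here $c$ is the certifying vector of least norm, and $c=0$ at level $0$.

Before each round, repeat the following step while it is possible. Choose a policy of some level $j<J$ that has been played at least $n_{j+1}$ times, where $|S_{j+1}|<D$. Append it to $S_{j+1}$ and recompute the output.

---

**Theorem 8.** Under Assumptions A–C, with probability at least $1-\delta$, Algorithm 2 is $(r,\beta,K)$-valid with
$$r=D+1,\qquad\beta=288B^2H^2D\iota,\qquad K=JD.$$

The proof is in Appendix D. Theorems 7 and 8 give the general result.

**Theorem 9.** Suppose Assumptions A–C hold. Run Algorithm 1 with Algorithm 2 and $\eta=\min\big\{\frac1{36},\sqrt{(\Lambda+J^2)/(r^3\beta JT)}\big\}$. With probability at least $1-5\delta$,
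$$\mathrm{Reg}=O\Big(BHD^2\sqrt{\iota J(\Lambda+J^2)\,T}\Big).$$

*Proof.* We have $(K+1)J/r\le J^2$ and $\beta\ge\iota\ge\log(T|\Pi|/\delta)$. If $\eta<1/36$, Theorem 7 gives $\mathrm{Reg}=O\big(\sqrt{r^3\beta J(\Lambda+J^2)T}\big)$, which is the stated bound. Otherwise $T\le36^2(\Lambda+J^2)$, and the bound follows from $\mathrm{Reg}\le T$. ∎

## 5 Applications

The two upper bounds in this section are proved in Appendix E.

### 5.1 Hybrid MDPs without Reward Features

**Theorem 10 (Main result).** Let $\mathcal F$ be a finite class of functions $\mathcal S\times\mathcal A\to[-1,1]$. Suppose that $(\mathcal F,\Pi)$ has on-policy Bellman rank at most $d$, where $d\ge1$, and that $Q_t^\pi\in\operatorname{conv}(\mathcal F)$ for all $t$ and all $\pi\in\Pi$. There is an algorithm, given only $\mathcal F,\Pi,d,H,T,\delta$, such that with probability at least $1-\delta$,
$$\mathrm{Reg}=\widetilde O\Big(d^2H^3\sqrt T\,\log\frac{|\mathcal F||\Pi|}\delta\Big).$$

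The candidate rewards are built from $\mathcal F$ itself. For a fixed policy $\pi_0$, each $z\in\operatorname{conv}(\mathcal F)$ defines the reward $b_h(\pi_0,z;o)$. This change of variables is used in off-policy evaluation (Nachum et al., 2019). Many such candidates may not be realizable, which Assumption B allows.

### 5.2 Hybrid Bilinear Classes

**Corollary 11.** Suppose (L1)–(L4) hold, with discrepancies bounded in absolute value by $B\ge1$. Let $\Lambda'=\log(|\Phi|/\delta)$. There is an algorithm such that with probability at least $1-\delta$,
$$\mathrm{Reg}=\widetilde O\Big(Bd^2H^3\sqrt{\Lambda'(\Lambda'+dH)\,T}\Big).$$

Both settings contain the two-armed adversarial bandit with all parameters other than $T$ constant. For Theorem 10, take $H=1$ and $\mathcal F=\{0,1\}^2$. That problem has minimax regret $\Omega(\sqrt T)$ (Auer et al., 2002), so the exponent of $T$ is optimal.

## 6 Comparison with Prior Assumptions in Hybrid MDPs

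The low dimension in Theorem 10 may come entirely from the unknown transition. Suppose that in each layer the occupancy measures of $\Pi$ span an unknown $d$-dimensional space, as in the low occupancy complexity model of Du et al. (2021). The entries in Definition 1 are linear in the occupancy measure. The Bellman rank is therefore at most $d$ for every $\mathcal F$, whatever the dimension spanned by the rewards.

A toy example shows that the gap to the earlier assumptions can be exponential.

**Example 1.** Let $H=2$, with two actions at $s_1$, one policy for each, and second layer $\{1,\dots,n\}$. The transition belongs to an arbitrary class $\mathcal P$. In each round the adversary picks a threshold $i\in\{1,\dots,n\}$ and pays $\mathbb I\{s_2\ge i\}$.

These rewards are linearly independent, so (L4) requires dimension $n$. An infoset that determines the $Q$-function for every threshold determines the whole kernel. Assumption 3 of Liu et al. (2025b) therefore forces $|\Phi|\ge|\mathcal P|$.

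In contrast, let $\mathcal F$ consist of the functions that are $\{0,1\}$-valued at $s_1$ and are thresholds on the second layer. Then $|\mathcal F|=4n$, and Theorem 10 applies with $d=2$ for every $\mathcal P$.

## 7 Conclusion

Realizability of the $Q$-functions and low on-policy Bellman rank suffice for $\widetilde O(\sqrt T)$ regret against adversarial rewards under bandit feedback. Our argument relies on testing hypotheses with the same policies that the learner wants to play. It therefore does not extend directly to off-policy classes, which include low-rank MDPs with unknown features. Two further questions are the optimal dependence on $d$ and $H$, and whether realizability for the comparator alone is enough.

# Appendices

## A Regret Bound Comparison with Previous Work

The table concerns on-policy hybrid classes and shows only the dependence on $T$.

| Work | Regret | Model-free | Bandit feedback | Needs reward features | Needs completeness |
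|---|---|---|---|---|---|
| Liu et al. (2025a) | $\sqrt T$ | no | yes | no | no |
| Liu et al. (2025a) | $T^{3/4}$ | yes | no | yes | no |
| Liu et al. (2025b) | $T^{5/6}$ | yes | yes | yes | no |
| Liu et al. (2025b) | $T^{3/4}$ | yes | yes | yes | yes |
| This paper | $\sqrt T$ | yes | yes | no | no |

## B Concentration Inequality

**Lemma 12.** Let $(X_t)$ be an adapted sequence.

(a) If $\mathbb E_te^{X_t}\le1$ for all $t$, then with probability at least $1-\delta$, we have $\sum_{t\le n}X_t\le\log(1/\delta)$ for all $n$.

(b) If $\lambda>0$ and $\lambda|X_t|\le1$ for all $t$, then $\mathbb E_te^{\lambda X_t}\le\exp(\lambda\mathbb E_tX_t+\lambda^2\mathbb E_tX_t^2)$. Consequently, with probability at least $1-\delta$,
$$\sum_tX_t\le\sum_t\big(\mathbb E_tX_t+\lambda\mathbb E_tX_t^2\big)+\frac{\log(1/\delta)}\lambda.$$

*Proof.* Part (a) is the maximal inequality for the nonnegative supermartingale $\exp(\sum_{t\le n}X_t)$. Part (b) follows from $e^y\le1+y+y^2$ for $|y|\le1$, and then from (a). ∎

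## C Omitted Details in Section 4.1

### C.1 Proof of Lemma 4

For $\theta\in\mathbb R^r$, let $\psi_\theta(\pi)=\min\{1,|\langle x(\pi),\theta\rangle|\}$.

*Choice of the probe.* We claim that some $\bar\pi\in G$ satisfies
$$\langle\mu,\psi_\theta\rangle\ge\frac q{4r}\qquad\text{for every }\theta\text{ with }\langle x(\bar\pi),\theta\rangle=1.\tag{6}$$
Suppose not. Then each $\pi\in G$ has a vector $\theta_\pi$ with $\langle x(\pi),\theta_\pi\rangle=1$ and $\langle\mu,\psi_{\theta_\pi}\rangle<q/(4r)$.

Draw $\pi^1,\dots,\pi^{2r}$ independently from $\mu/q$, and set $M_{il}=\langle x(\pi^l),\theta_{\pi^i}\rangle$. The matrix $M$ has unit diagonal and rank at most $r$. Call $i$ *good* if $\sum_{l\ne i}\min\{1,|M_{il}|\}<1$. In that case no term is truncated, so $\sum_{l\ne i}|M_{il}|<1$.

By Markov's inequality, each $i$ fails to be good with probability at most $(2r-1)/(4r)<1/2$. Some outcome therefore has more than $r$ good indices. The principal submatrix on these indices is strictly diagonally dominant, hence invertible. This contradicts the rank bound and proves (6).

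*Change of measure.* For $\psi\in[0,1]^G$, the AM–GM inequality gives, entrywise,
$$(\mu-\rho)\psi\le\frac{(\mu+\rho)\psi}2+\frac{(\mu-\rho)^2}{2(\mu+\rho)}.$$
Summing yields a standard inequality, which Liu et al. (2025b) also use:
$$\langle\mu,\psi\rangle\le3\langle\rho,\psi\rangle+\Delta_G(\rho,\mu).\tag{7}$$
Now let $\Delta_G(\rho,\mu)\le q/(8r)$. Exchanging $\rho$ and $\mu$ in (7) and taking $\psi\equiv1$ gives $\rho(G)\le4q$. If $\langle x(\bar\pi),\theta\rangle=1$, then (6) and (7) give $\langle\rho,\psi_\theta\rangle\ge q/(24r)$. By homogeneity,
$$\frac14\sum_{\pi\in G}\rho(\pi)|\langle x(\pi),\theta\rangle|\ge\frac q{96r}\langle x(\bar\pi),\theta\rangle\qquad\text{for all }\theta\in\mathbb R^r.$$
The left side is the support function of the compact convex set $\{\sum_\pi\sigma(\pi)x(\pi):|\sigma|\le\rho/4\}$. That set therefore contains $\frac q{96r}x(\bar\pi)$. ∎

### C.2 Supporting lemmas

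Write $\bar r=r(J+1)$. Let $\overline V_t(\pi)=\mathbb E_t\widehat V_t(\pi)+w_t(\pi)$ if $\eta L_t(\pi)\le1$, and let $\overline V_t(\pi)=1$ otherwise.

**Lemma 13 (The estimator).** For any oracle output, we have $\langle\rho_t,L_t\rangle\le\bar r$ and $\langle\rho_t,w_t\rangle\le2\sqrt r\,\omega_t$. Also, for every $\pi$,
$$\eta|Y_t(\pi)|\le1,\qquad\mathbb E_tY_t(\pi)^2\le20L_t(\pi),\qquad\mathbb E_te^{\eta(\overline V_t(\pi)-Y_t(\pi))}\le1.$$
If (V1) holds in round $t$, then in addition
$$V_t(\pi)\le\overline V_t(\pi),\qquad\mathbb E_tY_t(\pi)\le V_t(\pi)+2w_t(\pi)+4\eta L_t(\pi).$$

*Proof.* Drop the index $t$ and let $\pi\in\Pi_j$. Since $\rho$ has full support, $x(\pi)$ lies in the range of $\Sigma_j$. Hence
$$\sum_{\pi'}\rho(\pi')k(\pi,\pi')x(\pi')=x(\pi),\qquad\sum_{\pi'}\rho(\pi')k(\pi,\pi')^2=L(\pi).\tag{8}$$
The first coordinate of the first identity and Cauchy–Schwarz give
$$1\le\sum_{\pi'}\rho(\pi')|k(\pi,\pi')|\le\sqrt{\rho(\Pi_j)L(\pi)}.\tag{9}$$
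Moreover, $\sum_{\pi\in\Pi_j}\rho(\pi)L(\pi)=\operatorname{rank}\Sigma_j\le r$. It follows that $\sum_{\pi\in\Pi_j}\rho(\pi)\sqrt{L(\pi)}\le\sqrt{r\rho(\Pi_j)}$. Summing over levels proves the first two claims.

Now fix $\pi$ and omit it from the notation. If $\eta L>1$, then $Y=\overline V=1$ and the remaining claims are immediate. So assume $\eta L\le1$.

By (3) and (8), $\mathbb E\widetilde V^2\le\mathbb E\widehat V^2\le2L$. Clipping changes a number $y$ by $(|y|-\frac1{2\eta})_+\le\eta y^2/2$, so
$$|\mathbb E\widetilde V-\mathbb E\widehat V|\le\eta L.\tag{10}$$
Since $w\le2\sqrt L$ and $\eta\le1/36$,
$$\eta|Y|\le\tfrac12+2\sqrt\eta+3\eta\le1,\qquad\mathbb EY^2\le3(2L+4L+9\eta^2L^2)\le20L.$$
Lemma 12(b) and (10) give $\mathbb Ee^{-\eta\widetilde V}\le\exp(-\eta\mathbb E\widehat V+3\eta^2L)$. This is the claimed exponential bound.

Under (V1), write $V=\langle x,\theta\rangle+\zeta$ on $\Pi_j$, with $|\zeta|\le2^{-j}$. We have $\mathbb E\widehat V(\pi)=\sum_{\pi'}\rho(\pi')k(\pi,\pi')V(\pi')$. By (8) and (9),
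$$|\mathbb E\widehat V(\pi)-V(\pi)|=\Big|\sum_{\pi'}\rho(\pi')k(\pi,\pi')\zeta(\pi')-\zeta(\pi)\Big|\le w(\pi).$$
Together with (10), this proves the last two claims. ∎

**Lemma 14 (Tilted exponential weights).** Let $\nu_t=\langle\rho_t,Y_t^2\rangle$. On every run and for every $\pi$,
$$\sum_tY_t(\pi)\le\frac{\log|\Pi|}\eta+\sum_t\big(\langle\tilde\rho_t,Y_t\rangle+3\eta\nu_t\big)-\frac{\mathbf{Mov}}{16\eta}.$$

*Proof.* Let $Z_t=\langle\rho_t,e^{\eta Y_t}\rangle$. Since $\eta|Y_t|\le1$, we have $Z_t\ge e^{-1}$ and
$$\log Z_t\le\eta\langle\rho_t,Y_t\rangle+\eta^2\nu_t.\tag{11}$$
Combining (11) with $\rho_{T+1}(\pi)\le1$ gives
$$\sum_tY_t(\pi)\le\frac{\log|\Pi|}\eta+\sum_t\big(\langle\rho_t,Y_t\rangle+\eta\nu_t\big).\tag{12}$$

For $m>0$, let $F(a)=\frac{(a-m)^2}{a+m}=a-3m+\frac{4m^2}{a+m}$. Then $F'(a)=1-\frac{4m^2}{(a+m)^2}$. For $a,a'>0$,
$$F(a')-F(a)-F'(a)(a'-a)=\frac{4m^2(a'-a)^2}{(a+m)^2(a'+m)}\le\frac{(a'-a)^2}a,$$
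because $a'+m\ge m$ and $(a+m)^2\ge4am$. Put $\bar A_t=A_t-\langle\rho_t,A_t\rangle$, so that $|\bar A_t|\le4$. Summing over policies,
$$\Delta_\Pi(\rho_{t+1},\mu_t)-\Delta_\Pi(\rho_t,\mu_t)\le\langle\bar A_t,\rho_{t+1}-\rho_t\rangle+\sum_\pi\frac{(\rho_{t+1}(\pi)-\rho_t(\pi))^2}{\rho_t(\pi)}.$$
The last sum equals $Z_t^{-2}\operatorname{Var}_{\rho_t}(e^{\eta Y_t})$. It is at most $e^2\langle\rho_t,(e^{\eta Y_t}-1)^2\rangle\le e^2(e-1)^2\eta^2\nu_t\le22\eta^2\nu_t$.

For the linear term, let $\zeta=\eta Y_t-\log Z_t$, so that $\rho_{t+1}=\rho_te^\zeta$. Use $\langle\rho_t,\bar A_t\rangle=0$ and $e^\zeta-1-\zeta\ge0$, and then (11):
$$\begin{aligned}\langle\bar A_t,\rho_{t+1}-\rho_t\rangle&\le\eta\langle\rho_t\bar A_t,Y_t\rangle+4\langle\rho_t,e^\zeta-1-\zeta\rangle\\&=16\eta\langle\tilde\rho_t-\rho_t,Y_t\rangle+4\big(\log Z_t-\eta\langle\rho_t,Y_t\rangle\big)\\&\le16\eta\langle\tilde\rho_t-\rho_t,Y_t\rangle+4\eta^2\nu_t.\end{aligned}$$
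Hence $\mathbf{Mov}\le16\eta\sum_t\langle\tilde\rho_t-\rho_t,Y_t\rangle+26\eta^2\sum_t\nu_t$. Divide by $16\eta$ and add (12). ∎

### C.3 Proof of Lemma 5

We use three events, each of probability at least $1-\delta$. None of them requires the oracle to be valid.

First, by Lemmas 12(a) and 13 and a union bound,
$$\sum_t\overline V_t(\pi)\le\sum_tY_t(\pi)+\frac\Lambda\eta\qquad\text{for all }\pi\in\Pi.\tag{13}$$

Second, let $X_t=\langle\tilde\rho_t,Y_t\rangle+3\eta\nu_t$. Since $\eta|Y_t|\le1$ and $\tilde\rho_t\le\frac54\rho_t$, we have $\eta|X_t|\le4$ and $X_t^2\le(\sqrt{5/4}+3)^2\nu_t\le17\nu_t$. Lemma 13 gives $\mathbb E_t\nu_t\le20\bar r$. Lemma 12(b) with $\lambda=\eta/4$ therefore yields
$$\sum_tX_t\le\sum_t\langle\tilde\rho_t,\mathbb E_tY_t\rangle+145\eta\bar rT+\frac{4\Lambda}\eta.\tag{14}$$

Third, Lemma 12(b) applied to $-V_t(\pi_t)$ with $\lambda=\eta$ gives
$$\sum_t\langle p_t,V_t\rangle\le\sum_tV_t(\pi_t)+\eta T+\frac\Lambda\eta.\tag{15}$$

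Now assume (V1). Lemma 13 and $\tilde\rho_t\le\frac54\rho_t$ give
$$\langle\tilde\rho_t,\mathbb E_tY_t\rangle\le\langle\tilde\rho_t,V_t\rangle+5\sqrt r\,\omega_t+5\eta\bar r.\tag{16}$$
The signed measure $\kappa_j\mathbf 1_{\bar\pi_j}-\sigma_{t,j}$ is supported on $\Pi_{t,j}$, and by (2) it integrates $x_t$ to zero. Its $\ell_1$-norm is at most $2\|\sigma_{t,j}\|_1\le\rho_t(\Pi_{t,j})/2$. So (V1) gives
$$\langle\tilde\rho_t,V_t\rangle\le\langle p_t,V_t\rangle+\omega_t/2.\tag{17}$$

Start from $V_t\le\overline V_t$, and apply (13), Lemma 14, (14), (16), (17) and (15) in this order. The logarithmic terms total at most $7\Lambda/\eta$. The terms linear in $T$ total at most $151\eta\bar rT$. The coefficient of $\mathbf{Err}$ is $5\sqrt r+\frac12\le6\sqrt r$. ∎

### C.4 Proof of Lemma 6

*Counting plays.* For each $\pi$,
$$\mathbb E_te^{-\mathbb I\{\pi_t=\pi\}}=1-(1-e^{-1})p_t(\pi)\le e^{-p_t(\pi)/2}.$$
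Apply Lemma 12(a), with a union bound over $\pi$ and the starting round. With probability at least $1-\delta$, for all $\pi$ and all intervals $I$ of rounds,
$$\frac12\sum_{t\in I}p_t(\pi)\le\sum_{t\in I}\mathbb I\{\pi_t=\pi\}+\beta.\tag{18}$$

*The cost of one phase.* Consider a phase at a level $j<J$, with set of rounds $I$, policy set $G$, mass $q$ and probe $\bar\pi$. The oracle's output is constant on $I$, so $\bar\pi$ is still at level $j$ in the last round of $I$. By (V2), the probe is played at most $\beta4^j+1\le2\beta4^j$ times during $I$. By (3) and (18),
$$|I|\cdot\frac q{96r}\le6\beta4^j,\qquad\text{that is,}\qquad|I|\le\frac{576\,r\beta4^j}q.$$
In each round of $I$, Step 2 of Algorithm 1 and Lemma 4 ensure $\rho_t(G)\le4q$. By the AM–GM inequality,
$$\sum_{t\in I}6\sqrt r\,2^{-j}\rho_t(G)\le|I|\Big(\gamma+\frac{144\,r4^{-j}q^2}\gamma\Big)\le\gamma|I|+\frac{2^{17}r^2\beta}\gamma\,q.\tag{19}$$

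*Summing over phases.* The definition of $\mathbf{Mov}$ telescopes within each phase. A phase with policy set $G$ and rounds $t_1,\dots,t_2$ contributes exactly $\Delta_G(\rho_{t_2+1},\rho_{t_1})\ge0$. So the phases whose contribution exceeds $q/(8r)$ have total mass at most $8r\,\mathbf{Mov}$.

Every other phase ends at a change of the oracle's output or at round $T$. By (V3), there are at most $(K+1)J$ such phases at levels below $J$, and each has mass at most $1$.

The phases at levels below $J$ have total length at most $JT$. Level $J$ contributes at most $2^{-J}T\le1$ to $\mathbf{Err}$. Summing (19) completes the proof. ∎

## D Omitted Details in Section 4.2

For a convex class, dependence in the sense of Definition 2 gives one linear representation that works for the whole class.

**Lemma 15.** Let $\mathcal C=-\mathcal C$ be nonempty and convex, and let $\pi$ be $\alpha$-dependent on $S$. Then some $c\in\mathbb R^S$ with $\|c\|_2\le1$ satisfies $|\xi(\pi)-\langle c,\xi_S\rangle|\le\alpha$ for all $\xi\in\mathcal C$. Here $\xi_S$ is the restriction of $\xi$ to $S$.

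*Proof.* The unit ball is compact and convex, and the objective below is affine in each argument. By the minimax theorem,
$$\min_{\|c\|_2\le1}\ \sup_{\xi\in\mathcal C}\big(\xi(\pi)-\langle c,\xi_S\rangle\big)=\sup_{\xi\in\mathcal C}\big(\xi(\pi)-\|\xi_S\|_2\big).$$
If $\|\xi_S\|_2\le\alpha$, dependence gives $\xi(\pi)\le\alpha$. Otherwise, apply dependence to $\alpha\xi/\|\xi_S\|_2\in\mathcal C$ to get $\xi(\pi)\le\|\xi_S\|_2$. The right side is thus at most $\alpha$. Symmetry of $\mathcal C$ gives the absolute value. ∎

**Proof of Theorem 8.** The transition is fixed, so the trajectories from successive plays of a policy $\pi$ are i.i.d. Extend each such sequence by independent copies if $\pi$ is played too few times.

Apply Hoeffding's inequality to the first $n_j$ trajectories, for each policy, each of the $J\le T$ levels and each of the $N$ functions in Assumption A. The resulting bounds pass to convex combinations. With probability at least $1-\delta$, for all $\pi,j,h,g,z$,
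$$|\widehat{\mathcal E}_{j,h}(\pi,g)-\mathcal E_h(\pi,g)|\le\epsilon_j,\qquad|\widehat U_j(\pi,z)-U(\pi,z)|\le H\epsilon_j.\tag{20}$$
We work on this event. Since $|S_j|\le D$, every $c$ with $\|c\|_2\le1$ satisfies
$$\Big|\sum_{\pi'\in S_j}c_{\pi'}\big(\widehat U_j(\pi',z)-U(\pi',z)\big)\Big|\le\sqrt D\,H\epsilon_j=\frac{H\alpha_j}2.\tag{21}$$

*Property (V1).* At level $0$, take $\theta=0$. Now let $c$ certify $\pi$ at a level $j\ge1$, and let $z$ be realizable. Take $g$ with $(\pi_g,z_g)=(\pi,z)$ and $\mathcal E_h(\cdot,g)\equiv0$ for all $h$. This $g$ survives by (20), and $v_g=U(\pi,z)$ by (1). So (5) and (21) give
$$\Big|U(\pi,z)-\sum_{\pi'\in S_j}c_{\pi'}U(\pi',z)\Big|\le3H\alpha_j=2^{-j}.$$
By Assumption B, the same inequality holds with $V_t$ in place of $U(\cdot,z)$. Thus (V1) holds with $\theta=\big(0,(V_t(\pi'))_{\pi'\in S_j}\big)$, padded with zeros.

*Property (V2).* We first show that a policy $\pi$ that is $\alpha_j$-dependent on $S_j$ can be certified at level $j$. Take $c$ from Lemma 15, and let $g$ survive level $j$ with $\pi_g=\pi$. By (20), for each $h$,
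$$\sum_{\pi'\in S_j}\mathcal E_h(\pi',g)^2\le4D\epsilon_j^2=\alpha_j^2.$$
Dependence and Assumption C give $|\mathcal E_h(\pi,g)|\le\alpha_j$. So (1) gives $|v_g-U(\pi,z_g)|\le H\alpha_j$. Since $U(\cdot,z_g)/H\in\mathcal C$, the choice of $c$ gives
$$\Big|U(\pi,z_g)-\sum_{\pi'\in S_j}c_{\pi'}U(\pi',z_g)\Big|\le H\alpha_j.$$
These two bounds and (21) prove (5).

A policy appended to $S_{j+1}$ cannot be certified at level $j+1$ at that moment. It is therefore $\alpha_{j+1}$-independent of its predecessors in the list.

Suppose that when the loop in Algorithm 2 stops, some policy $\pi$ of level $j<J$ has been played at least $n_{j+1}$ times. Then $|S_{j+1}|=D$, and appending $\pi$ gives an $\alpha_{j+1}$-independent sequence of length $D+1$. Since $\alpha_{j+1}\ge\frac1{6HT}$, this contradicts Assumption C. So each such policy has been played at most $n_{j+1}-1<\beta4^j$ times.

*Property (V3).* The empirical means of a listed policy never change. The output therefore changes only when a list grows, which happens at most $JD$ times. ∎

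## E Omitted Details in Section 5

### E.1 Supporting lemma

The next lemma is the usual bound on the eluder dimension of a linear class (Russo and Van Roy, 2013). A barycentric spanner (Awerbuch and Kleinberg, 2004) removes the need for norm assumptions.

**Lemma 16.** Let $\mathcal C$ be the intersection of $[-B,B]^\Pi$ with a subspace of dimension $m\ge1$. Then $\dim(\mathcal C,\alpha_0)=O\big(m\log(2+mB/\alpha_0)\big)$.

*Proof.* In a $|\Pi|\times m$ basis matrix of the subspace, choose $m$ rows with the largest absolute determinant. By Cramer's rule, there are vectors $\varphi(\pi)\in[-1,1]^m$ with $\xi(\pi)=\langle\varphi(\pi),\vartheta_\xi\rangle$ for all $\xi\in\mathcal C$. Here $\vartheta_\xi\in[-B,B]^m$ lists the values of $\xi$ on the chosen rows.

Let $\pi^1,\dots,\pi^n$ be an $\alpha$-independent sequence with $\alpha\ge\alpha_0$, and put
$$\Gamma_i=\frac{\alpha^2}{mB^2}I+\sum_{l\le i}\varphi(\pi^l)\varphi(\pi^l)^\top.$$
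A function $\xi$ that witnesses the independence of $\pi^i$ has $\|\vartheta_\xi\|_{\Gamma_{i-1}}^2\le2\alpha^2$ and $|\xi(\pi^i)|>\alpha$. Hence $\|\varphi(\pi^i)\|^2_{\Gamma_{i-1}^{-1}}>1/2$, and $\det\Gamma_i\ge\frac32\det\Gamma_{i-1}$. Bounding $\det\Gamma_n$ through its trace gives $(3/2)^n\le(1+nmB^2/\alpha^2)^m$, which implies the claim. ∎

### E.2 Proof of Theorem 10

Fix any $\pi_0\in\Pi$. Let $\mathcal Z=\operatorname{conv}(\mathcal F)$ and $\mathcal G=\Pi\times\mathcal Z\times\mathcal Z$. For $z\in\mathcal Z$ and $g=(\pi,z,f)$, set $\pi_g=\pi$, $z_g=z$ and
$$u(z;o)=\sum_hb_h(\pi_0,z;o),\qquad v_g=f(s_1,\pi),\qquad\ell_h(g;o)=b_h(\pi,f;o)-b_h(\pi_0,z;o).$$

*Assumption A.* Telescoping gives $\sum_h\mathbb E^\pi b_h(\pi,f;o)=f(s_1,\pi)$. Hence $v_g-U(\pi,z)=\sum_h\mathcal E_h(\pi,g)$, which implies (1). The functions $u/H$ and $\ell_h$ are convex combinations of those obtained from $z,f\in\mathcal F$. So we may take $B=4$ and $N=2H|\Pi||\mathcal F|^2$.

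*Assumption B.* The Bellman equation gives, for all $\pi,\pi'$ and $h$,
$$\mathbb E^{\pi'}b_h(\pi,Q_t^\pi;o)=\mathbb E^{\pi'}R_t(s_h,a_h).$$
So $z_t=Q_t^{\pi_0}\in\mathcal Z$ satisfies $U(\cdot,z_t)=V_t$. For every $\pi$, the hypothesis $g=(\pi,z_t,Q_t^\pi)$ has $\mathcal E_h(\cdot,g)\equiv0$. Thus $z_t$ is realizable.

*Assumption C.* For each $h$, the functions $\pi'\mapsto\mathbb E^{\pi'}b_h(\pi,f;o)$ span a space of dimension at most $d+1$. The extra dimension accounts for $R_0$ in Definition 1. The sum of these $H$ spaces contains every $U(\cdot,z)$ and every $\mathcal E_h(\cdot,g)$. Let $\mathcal C$ be its intersection with $[-4,4]^\Pi$. By Lemma 16, we may take $D=O(dH\log(dHT))$.

Theorem 9 with $\delta/5$ in place of $\delta$ completes the proof. ∎

### E.3 Proof of Corollary 11

By (L4), the mean reward functions in $\mathcal R$ form a bounded set whose span has dimension $m\le dH$. We may assume $m\ge1$. Choose a basis from $\mathcal R$ whose absolute determinant is at least half the supremum over all such bases. By Cramer's rule, every $R\in\mathcal R$ has coordinates in $[-2,2]^m$.

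Cut this cube into $(4m)^m$ cubes of side $1/m$. Let $\mathcal Z\subseteq\mathcal R$ consist of the basis and one element from each small cube that meets $\mathcal R$. Every $R\in\mathcal R$ differs from an element of $\mathcal Z$ by a combination of basis elements with coefficient $\ell_1$-norm at most $1$. So $R/2$ is a combination of elements of $\mathcal Z$ with coefficient $\ell_1$-norm at most $1$.

Let $\mathcal G=\Phi\times\mathcal Z$. For $R\in\mathcal Z$ and $g=(\phi,R)$, set $\pi_g=\pi_\phi$, $z_g=R$ and
$$u(R;o)=2\sum_hR(s_h,a_h),\qquad v_g=2V_{\phi,R},\qquad\ell_h(g;o)=2\ell_h(\phi,R;o).$$

*Assumption A.* Conditions (L2) and (L3) give (1). The range bound is $2B$, and $\log N=O(\log(H|\Phi|)+dH\log(2dH))$.

*Assumption B.* By (L1) and (L3), every element of $\mathcal Z$ is realizable. Since $U(\cdot,R)=2V_R$, the representation of $R_t/2$ above gives the required representation of $V_t$.

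*Assumption C.* For each $\pi$, fix an infoset $\phi_\pi$ with policy $\pi$. By (L3), for $g=(\phi,R)$,
$$|\mathcal E_h(\pi,g)|=2|\langle X_h(\phi_\pi),W_h(\phi,R)\rangle|.$$
The coordinates of the maps $\pi\mapsto X_h(\phi_\pi)$, together with the functions $V_R$, span a space of dimension at most $2dH$. Let $\mathcal C$ be its intersection with $[-2B,2B]^\Pi$. Lemma 16 gives $D=O(dH\log(BdHT))$.

Finally, $|\Pi|\le|\Phi|$ by (L1). Theorem 9 with $\delta/5$ in place of $\delta$ gives the stated bound. ∎
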